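\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\pow}{\mathrm{pow}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\artanh}{artanh}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{When do degrees suffice for testing a common invariant subspace of rank-one multilayer networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilayer networks record several kinds of relations among the same $n$ objects, and many methods assume that the layers share an invariant subspace. In the rank-one (Chung--Lu) model, this assumption has been tested with statistics that depend only on the degree sequences. Degrees are not sufficient in this model, so it is natural to ask what such tests lose. We answer the question for a fixed number of independent layers with node weights of comparable size and average degrees that diverge but are $o(n)$. Let $r$ be the order of the largest average degree. If $r=o(n^{3/4})$, networks with asymptotically the correct distribution can be generated from the degrees, and every test is matched by a test based on degrees. The condition is necessary. In particular, if $r/n^{3/4}\to\infty$, there is a prior on the alternative against which one test of vanishing size has power tending to one, while every test based on degrees is powerless. If the generated networks must have the observed degrees, the necessary and sufficient condition becomes $r=o(n^{1/2})$.
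\end{abstract}

\noindent{\bf MSC2020:} 62B15, 05C80, 62F03.

\noindent{\bf Keywords:} multilayer graphs, common subspace, degree sequence, asymptotic sufficiency.

\section{Introduction}

A network describes pairwise relations among a set of objects. Its simplest summary is the degree sequence, which counts the relations of each object. This summary consists of only $n$ numbers and is often available when the edges are not. A basic statistical question is how much of the information in a network it retains.

When the same objects are related in several ways, the data form a multilayer network \cite{Kivela}. A standard assumption is that the expected adjacency matrices of the layers share an invariant subspace, which can then be estimated from all layers together \cite{Arroyo}. Yuan and Yao \cite{YY} proposed to test this assumption when each layer is a rank-one random graph, as in \cite{CL}. Their Weighted Degree Difference Test (WDDT) has a normal null limit under a sparsity condition. For node weights of comparable size, the condition says that the average degrees are $o(n^{1/2})$. Yao \cite{Yao} studied an empirical likelihood version by simulation, and a spectral test for two networks appears in \cite{BAC}. The statistics of \cite{YY,Yao} are functions of the degree sequences alone.

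Nothing would be lost by this reduction in the $\beta$-model, where the odds of an edge factorize and the degrees are sufficient \cite{BDM,CDS}. In the rank-one model the probability of an edge factorizes, and the degrees are not sufficient. The closest earlier result is due to Janson \cite[Corollary 2.13]{Janson}. It shows that the two models are close in total variation when the cubes of the edge probabilities have sum $o(1)$. For comparable weights, this makes the degrees asymptotically sufficient when the average degree is $o(n^{1/3})$, and we know of no larger range in the literature. Perry and Wolfe \cite{PW} showed that in sparse graphs the maximum likelihood estimates of both models are close to one function of the degrees. Their result compares point estimates and does not address other procedures.

In this paper, we determine when the reduction to degrees is harmless. We assume a fixed number of independent rank-one layers, weights of comparable size, and average degrees that diverge but are $o(n)$. We use Le Cam's two measures of lost information, deficiency \cite{LC64} and insufficiency \cite{LC74}. The insufficiency of the degrees tends to zero if and only if all average degrees are $o(n^{1/2})$, which coincides with the sparsity condition of the WDDT. The deficiency tends to zero if and only if they are $o(n^{3/4})$. The latter condition is also necessary and sufficient for every test of the common subspace to be matched by a test based on degrees. Between the two thresholds, one can simulate the networks from their degrees, but only by changing those degrees.

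Section \ref{main} defines the model and states the results. Section \ref{proofs} contains the proofs.

\medskip
\noindent{\bf Notation:} The symbols $O,o,\Theta,O_P$ have their usual meanings, and $[n]=\{1,\dots,n\}$. Positive constants $c,C$ may change from line to line and depend only on the constants $K,L$ introduced below. All estimates are for large $n$. We write $\TV$ for total variation distance and $\|X\|=(\E X^2)^{1/2}$ for a random variable $X$. The letters $e,f$ denote unordered pairs of distinct nodes. The graphs $A+e$ and $A-e$ are obtained from $A$ by setting $A_e=1$ and $A_e=0$, and $\Delta_eF=F(A+e)-F(A-e)$.

\section{Main result}\label{main}

We consider undirected graphs on $[n]$ without loops, generated from the model of \cite{YY}.

\begin{Definition}[Rank-one multilayer networks]
Fix $L\ge2$ and $K>1$. Let $r_1\ge\dots\ge r_L$ be sequences with
\begin{equation}\label{ass}
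r_L\to\infty,\qquad r_1=o(n).
\end{equation}
Let $\Theta_n$ be the set of all $\theta=(\rho_l,W_l)_{l\in[L]}$ such that
\[
\|W_l\|_2=1,\qquad K^{-1}\le \rho_l/r_l\le K,\qquad K^{-1}\le\sqrt n\,W_{l,i}\le K\quad (l\in[L],\ i\in[n]).
\]
Under $P_\theta$, the entries $A_{l,ij}$, $i<j$, of $A=(A_1,\dots,A_L)$ are independent Bernoulli variables with means $\rho_lW_{l,i}W_{l,j}$.
\end{Definition}

Every expected degree in layer $l$ is of order $r_l$. The hypotheses of interest are
\[
H_0:\ W_1=\dots=W_L,\qquad H_1:\ W_l\ne W_{l'}\ \text{ for some } l\neq l'.
\]
A test is a $[0,1]$-valued function $\phi$ of $A$, and $\size(\phi)$ is the supremum of $\E_\theta\phi$ over the null parameters in $\Theta_n$. Let $d=(d_{l,i})$ be the array of degrees. For a law $P$ of $A$, let $P^d$ be the law of $d$. A \emph{degree test} is a test that depends only on $d$. The WDDT is a degree test, since the two-path counts in its normalization equal $\sum_id_{l,i}(d_{l,i}-1)$.

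\begin{Definition}
A reconstruction is a Markov kernel $\mathcal R$ from degree arrays to multilayer networks. It may depend on $n,K,r_1,\dots,r_L$, but not on $\theta$. It is degree-preserving if its output always has the input degrees. Define
\[
\delta_n=\inf_{\mathcal R}\sup_{\theta\in\Theta_n}\TV(P_\theta,P^d_\theta\mathcal R),
\]
and define $\eta_n$ in the same way with the infimum restricted to degree-preserving $\mathcal R$.
\end{Definition}

Thus $\delta_n$ is the deficiency of the degrees and $\eta_n$ is their insufficiency. The second quantity is small when the conditional law of $A$ given $d$ is nearly free of $\theta$.

\begin{Theorem}\label{upper}
Under \eqref{ass},
\[
\delta_n\le C\Big(\frac{r_1^2}{n^{3/2}}+n^{-1/9}\Big),\qquad
\eta_n\le C\Big(\frac{r_1}{n^{1/2}}+n^{-1/9}\Big).
\]
\end{Theorem}

The reconstruction starts from a uniformly random graph with the observed degrees. It then runs a Markov chain that transforms the $\beta$-model into the rank-one model. The rates of the chain must be estimated from the degrees, and this creates an error of order $r_1/n^{1/2}$. Extra insertions and deletions of single edges cancel that error. We have not optimized the exponent $1/9$.

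The next two theorems show that both thresholds are sharp. The first one shows that the loss already occurs in testing $H_0$.

\begin{Theorem}\label{testing}
Assume \eqref{ass} and $\liminf r_1/n^{3/4}>0$. There are tests $\phi_n$ with $\size(\phi_n)\to0$, priors $\Pi_n$ on the alternative parameters in $\Theta_n$, and numbers $\gamma_n$ with $\liminf\gamma_n>0$, such that every degree test $\psi$ satisfies
\begin{equation}\label{gap}
\pow(\phi_n)-\pow(\psi)\ge\gamma_n-\size(\psi).
\end{equation}
Here $\pow(\phi)=\int\E_\theta\phi\,d\Pi_n(\theta)$. If $r_1/n^{3/4}\to\infty$, then $\gamma_n\to1$. In that case $\pow(\phi_n)\to1$, while $\pow(\psi)\le\size(\psi)+o(1)$ uniformly over degree tests.
\end{Theorem}

\begin{Theorem}\label{insuff}
Assume \eqref{ass}. If $\liminf r_1/n^{1/2}>0$, then $\liminf\eta_n>0$. If $r_1/n^{1/2}\to\infty$, then $\eta_n\to1$.
\end{Theorem}

\begin{Corollary}\label{cor}
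Assume \eqref{ass}. Then $\eta_n\to0$ if and only if $r_1=o(n^{1/2})$. Moreover, the following are equivalent.
\begin{itemize}
\item[(a)] $r_1=o(n^{3/4})$.
\item[(b)] $\delta_n\to0$.
\item[(c)] For every sequence of tests $\phi_n$, there are degree tests $\psi_n$ such that $\size(\psi_n)\le\size(\phi_n)+o(1)$ and $\E_\theta\psi_n\ge\E_\theta\phi_n-o(1)$ uniformly over the alternative parameters in $\Theta_n$.
\end{itemize}
\end{Corollary}

Indeed, (a) implies (b) by Theorem \ref{upper}, and (b) implies (c) by applying $\phi_n$ to the reconstructed networks. If (a) fails, Theorem \ref{testing} applies along a subsequence and contradicts (c). The statement about $\eta_n$ follows in the same way from Theorems \ref{upper} and \ref{insuff}.

The prior in Theorem \ref{testing} is supported on local alternatives chosen by a random construction. The theorem concerns the whole power function, and it does not say that degree tests have a worse minimax separation rate. The bounds on $\sqrt n\,W_{l,i}$ are used throughout, so unbounded degree heterogeneity is not covered. Two examples illustrate the results.

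\begin{Example}
Let each $\sqrt n\,W_l$ take two fixed positive values, as in the first simulation design of \cite{YY}. Let $r_l=\rho_l=n^{\tau_l}$ with $0<\tau_l<1$, and put $\tau=\max_l\tau_l$. For large $K$ these parameters belong to $\Theta_n$. Janson's theorem covers $\tau<1/3$. For $\tau<1/2$, which includes the value $0.4$ used in \cite{YY}, we have $\eta_n\to0$. For $1/2<\tau<3/4$, we have $\delta_n\to0$ and $\eta_n\to1$. For $\tau\ge3/4$, some test on $\Theta_n$ cannot be matched by a degree test.
\end{Example}

\begin{Example}
This example explains the exponents and is not used in the proofs. Take one layer with two distinct weight levels, each on a positive fraction of the nodes, and edge probabilities $p_{ij}=\Theta(p)$, $p\to0$. The score for the log-weight of node $i$ is $\sum_j(A_{ij}-p_{ij})/(1-p_{ij})$. Its squared correlation with $d_i$ is
\[
\frac{(\sum_jp_{ij})^2}{\sum_jp_{ij}(1-p_{ij})\,\sum_jp_{ij}/(1-p_{ij})}=1-\Theta(p^2).
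\]
A Gaussian analogue is to observe $X+pZ$ instead of $X\sim N(\theta,I_n)$, where $Z$ is independent standard normal noise. The two observations have nearly the same law when $\sqrt n\,p^2\to0$. However, moving every coordinate of $\theta$ by one shifts the conditional law of $X$ given $X+pZ$ by about $\sqrt n\,p$ standard deviations. With $p=r_1/n$, these are the two leading terms in Theorem \ref{upper}.
\end{Example}

\section{Proof of main results}\label{proofs}

We first prove three lemmas about switchings, a classical tool for graphs with given degrees \cite{McKay}. We then prove Theorems \ref{testing} and \ref{insuff}, and finally Theorem \ref{upper}, whose proof is the longest. Notation introduced in Section \ref{lowerproof} is local to that subsection.

\subsection{Preliminary lemmas}\label{prelim}

Here $A$ is a single graph with independent edges, and $cp\le p_e=\E A_e\le Cp\le1/2$ for some number $p$. Put
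\[
q_e=1-p_e,\qquad \bar A_e=A_e-p_e,\qquad \xi_e=\frac{\bar A_e}{p_eq_e},\qquad \bar A_S=\prod_{e\in S}\bar A_e .
\]
The $\bar A_S$ are orthogonal, and $\|\bar A_S\|^2\le(Cp)^{|S|}$. If the probabilities $p_e$ move with velocities $v_e$, the derivative of the log-likelihood is $\sum_ev_e\xi_e$. For two such graphs, Pinsker's inequality gives
\begin{equation}\label{pinsker}
\TV\le C\Big(\sum_e(p_e-p'_e)^2/p\Big)^{1/2}.
\end{equation}
We also use the Efron--Stein inequality $\Var(F)\le\sum_ep_e\E(\Delta_eF)^2$. Finally, if $F_e$ does not depend on $A_e$ for each $e$, then
\begin{equation}\label{div}
\Big\|\sum_eF_e\xi_e\Big\|^2\le\sum_e\frac{\E F_e^2}{p_eq_e}+\sum_{e\ne f}\E(\Delta_fF_e)^2 .
\end{equation}
To see this, apply the identity $\E[\xi_eF]=\E[\Delta_eF]$ twice to get $\E[\xi_e\xi_fF_eF_f]=\E[\Delta_fF_e\,\Delta_eF_f]$ for $e\ne f$.

A \emph{switching} is a tuple $\sigma=(i,j,k,m)$ of distinct nodes. Its positive sides are $ij,km$, and its negative sides are $jk,mi$. It is \emph{available} if the negative sides are present and the positive sides are absent. This event has probability $\pi_\sigma=q_{ij}q_{km}p_{jk}p_{mi}$. Flipping the four sides then gives a graph $A^\sigma$ with the same degrees.

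Let $\omega^-_\sigma$ be the indicator of availability divided by $\pi_\sigma$. Define $\omega^+_\sigma$ in the same way with the positive and negative sides exchanged, and put $\Psi_\sigma=\omega^+_\sigma-\omega^-_\sigma$. By independence, for every function $G$,
\begin{equation}\label{ibp}
\E[\Psi_\sigma G]=\E\big[\omega^-_\sigma\{G(A^\sigma)-G(A)\}\big].
\end{equation}
In particular, $\E[\Psi_\sigma\mid d]=0$.

Each $\omega_\sigma^\pm$ is a product of two factors $A_e/p_e=1+q_e\xi_e$ and two factors $(1-A_e)/q_e=1-p_e\xi_e$. Hence $\Psi_\sigma$ is a linear combination of the $\bar A_S$, where $S$ is a nonempty set of sides, and its linear part is
\[
\xi_{ij}+\xi_{km}-\xi_{jk}-\xi_{mi}.
\]
The coefficient of $\bar A_S$ is $O(p^{-2})$ if $S$ covers four nodes and $O(p^{-1})$ otherwise. Let $\nu(S)$ be the number of nodes covered by $S$. Put $w(S)=p^{-1}$, $(np)^{-1}$, $(np)^{-2}$ for $\nu(S)=2,3,4$ respectively. A given $S$ lies in $O(n^{4-\nu(S)})$ switchings. Therefore, if $|\Phi_\sigma|\le bn^{-2}$ for all $\sigma$, the coefficient of $\bar A_S$ in $\sum_\sigma\Phi_\sigma\Psi_\sigma$ is $O(bw(S))$. Counting the sets of each shape gives
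\begin{equation}\label{shapes}
\sum_{|S|=1}w(S)^2p\le \frac{Cn^2}p,\qquad \sum_{|S|\ge2}w(S)^2p^{|S|}\le C(n+p^{-2}).
\end{equation}

\begin{Lemma}\label{rep}
Let $(v_{ij})$ be a symmetric matrix with zero diagonal, zero row sums and $|v_{ij}|\le b$. For a constant $B$ and $\sigma=(i,j,k,m)$, put $\Phi_\sigma=(v_{ij}+B)/\{2(n-1)(n-2)\}$. Then
\[
\Big\|\sum_\sigma\Phi_\sigma\Psi_\sigma-\sum_ev_e\xi_e\Big\|\le Cb(\sqrt n+p^{-1}).
\]
\end{Lemma}

\begin{proof}
Rotating $\sigma$ by one position changes the sign of $\Psi_\sigma$, so we may take $B=0$. Let $T=2\sum_ev_e\xi_e$. Since the row sums vanish, the sums over $\sigma$ of $v_{ij}\xi_{ij}$, $v_{ij}\xi_{km}$, $v_{ij}\xi_{jk}$ and $v_{ij}\xi_{mi}$ equal
\[
(n-2)(n-3)T,\qquad 2T,\qquad -(n-3)T,\qquad -(n-3)T .
\]
Their signed total is $(n-1)(n-2)T$. Thus the linear part of $\sum_\sigma\Phi_\sigma\Psi_\sigma$ is exactly $\sum_ev_e\xi_e$. The remaining part is bounded by \eqref{shapes}.
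\end{proof}

\begin{Lemma}\label{degcomp}
Consider two graphs as above with $|p_e-p_e'|\le b$ for all $e$ and $|\sum_j(p_{ij}-p'_{ij})|\le\lambda$ for all $i$. The total variation distance between the laws of their degree sequences is at most $C(b\sqrt n+b/p+\lambda/\sqrt p)$.
\end{Lemma}

\begin{proof}
Let $v=p'-p$ have row sums $R_i$, and put $y_i=\{R_i-\sum_jR_j/(2n-2)\}/(n-2)$. Then $|y_i|\le C\min\{b,\lambda/n\}$, and the array $v^0_{ij}=v_{ij}-y_i-y_j$, $i\neq j$, has zero row sums. Interpolate linearly between the two arrays of probabilities. The derivative of the law of $d$ has $\ell_1$ norm $\E|\E[\sum_ev_e\xi_e\mid d]|$. The contribution of $v^0$ is at most $Cb(\sqrt n+p^{-1})$, by Lemma \ref{rep} and $\E[\Psi_\sigma\mid d]=0$. The rest is at most $\|\sum_{i<j}(y_i+y_j)\xi_{ij}\|\le C\lambda/\sqrt p$.
\end{proof}

\begin{Lemma}\label{cancel}
Let the $F_\sigma$ be functions of $d$ that satisfy $|F_\sigma|\le bn^{-2}$ and vanish when $\max_id_i>Cnp$. Then $\|\sum_\sigma F_\sigma\Psi_\sigma\|\le Cbn/\sqrt p$.
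\end{Lemma}

\begin{proof}
Put $H=\sum_\sigma F_\sigma\Psi_\sigma$. Switchings do not change the coefficients, so \eqref{ibp} gives
\[
\E H^2=\sum_\sigma\E\big[\omega^-_\sigma F_\sigma\{H(A^\sigma)-H(A)\}\big].
\]
In a graph with maximum degree at most $Cnp$, a fixed pair is a side of $O(n^2p)$ switchings that have two opposite sides present. Only these have $\Psi\neq0$, and $|\Psi|\le Cp^{-2}$. Hence $|H(A^\sigma)-H(A)|\le Cb/p$. Since $\E\omega_\sigma^-=1$, we obtain $\E H^2\le Cn^4\cdot bn^{-2}\cdot b/p$.
\end{proof}

\subsection{Proof of Theorems \ref{testing} and \ref{insuff}}\label{lowerproof}

We construct a family of null parameters for which the posteriors given $A$ and given $d$ are both explicit, up to a negligible change of model.

Put $p_l=r_l/n$, $p=r_1/n$, $h=r_1^{-1/2}$ and $n'=\lfloor n/4\rfloor$. Let $I=[2n']$ and $J=[n]\setminus I$. Call the nodes $2a-1$ and $2a$ twins, for $a\in[n']$. Given $s\in\{\pm1\}^{n'}$, set $u_{2a-1}=s_a$, $u_{2a}=-s_a$, and $u_j=0$ for $j\in J$. Let
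\[
x_i=x_i^0(1+hu_i),\qquad x_i^0=\sqrt K\ \ (i\in I),\qquad x_i^0=1\ \ (i\in J).
\]
The norm $\|x\|_2$ does not depend on $s$. Taking $W_l=x/\|x\|_2$ and $\rho_l=r_l$ gives a null parameter in $\Theta_n$, whose law we denote by $P_s$. Its edge probabilities are
\[
p^0_{l,ij}(1+hu_i)(1+hu_j),\qquad p^0_{l,ij}=r_lx_i^0x_j^0/\|x\|_2^2 .
\]

Consider the independent-edge model with odds
\[
\frac{p^0_{l,ij}}{1-p^0_{l,ij}}(1+\kappa_{l,ij}u_i)(1+\kappa_{l,ij}u_j),\qquad \kappa_{l,ij}=h(1+O(p_l)).
\]
Odds $p^0(1+T)/(1-p^0)$ correspond to the probability $p^0+p^0(1-p^0)T/(1+p^0T)$. Hence the edge probabilities of this model differ from those of $P_s$ by
\begin{equation}\label{diff}
p^0_{l,ij}\{(1-p^0_{l,ij})\kappa_{l,ij}-h\}(u_i+u_j)+O(p_l^2h^2).
\end{equation}
Let $\tilde P_s$ be the model with $\kappa_{l,ij}=h/(1-p^0_{l,ij})$. Let $Q_s$ be the model in which $\kappa_{l,ij}$ equals the constant
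\[
\kappa_l=h\sum_{j\ne1}p^0_{l,1j}\Big/\sum_{j\ne1}p^0_{l,1j}(1-p^0_{l,1j}).
\]
For $\tilde P_s$, the first term of \eqref{diff} vanishes. For $Q_s$, the entries of \eqref{diff} are $O(p_l^2h)$. Their row sums are $O(np_l^2h^2)$, by the choice of $\kappa_l$ and because $\sum_{j\in I}u_j=0$. Since $nph^2=1$, \eqref{pinsker} and Lemma \ref{degcomp} yield
\begin{equation}\label{close}
\TV(P_s,\tilde P_s)+\TV(P_s^d,Q_s^d)\le C\sqrt p=o(1).
\end{equation}

In both models the normalizing constant does not depend on $s$, because changing a sign only exchanges two twins. Also, $1+\kappa u=\sqrt{1-\kappa^2}\,e^{u\artanh\kappa}$ for $u=\pm1$. As functions of $s$, the two likelihoods are therefore proportional to $\exp(\sum_as_aX_a)$ and $\exp(\sum_as_aY_a)$, where
\begin{align*}
X_a&=\sum_l\sum_{j\notin\{2a-1,2a\}}\artanh\Big(\frac h{1-p^0_{l,2a,j}}\Big)(A_{l,2a-1,j}-A_{l,2a,j}),\\
Y_a&=\sum_l\artanh(\kappa_l)\,(d_{l,2a-1}-d_{l,2a}).
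\end{align*}
Under the uniform prior on $s$, the posterior signs are independent. Their means are $\tanh X_a$ in the first model and $\tanh Y_a$ in the second. Define
\begin{gather*}
\iota(s,A)=\sum_a\log(1+s_a\tanh X_a),\qquad \iota'(s,d)=\sum_a\log(1+s_a\tanh Y_a),\\
\Lambda=\sum_a(\tanh X_a-\tanh Y_a)^2 .
\end{gather*}
For each $A$, the average of $e^{\iota(s,A)}$ over $s$ is one. Moreover $e^{\iota'}=Q^d_s/\bar Q^d$, where $\bar Q^d$ is the average of the $Q_s^d$.

\begin{Lemma}\label{info}
Under $\tilde P_s$, the law of $(\iota,\iota',\Lambda)$ does not depend on $s$, and
\[
\E\Lambda\ge cnp^2,\quad \Var(\Lambda)\le Cnp^2,\quad \E\iota-\E\iota'\ge cnp^2,\quad \Var(\iota)+\Var(\iota')\le Cn .
\]
\end{Lemma}

\begin{proof}
Exchanging the twins in pair $a$ changes the signs of $s_a,X_a,Y_a$ and of no other coordinate. This proves the first claim.

The variables $X_a$ and $Y_a$ are linear forms in $O(n)$ differences $A_{l,2a-1,j}-A_{l,2a,j}$, with coefficients $O(h)$. These differences are independent and have means $O(ph)$. The coefficients of $D_a=X_a-Y_a$ are $O(ph)$. Hence
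\[
\E X_a^2+\E Y_a^2\le C,\qquad \E D_a^4\le Cp^4 .
\]
In layer one, the coefficient of $D_a$ takes one value for $j\in I$ and another for $j\in J$. These values differ by at least $cph$, since $K>1$. Thus $\E D_a^2\ge\Var(D_a)\ge cnp(ph)^2=cp^2$.

By the Cauchy--Schwarz and Chebyshev inequalities, the event $\max\{|X_a|,|Y_a|\}>T$ contributes at most $Cp^2/T$ to $\E D_a^2$. Off this event, $|\tanh X_a-\tanh Y_a|\ge|D_a|/\cosh^2T$. A large constant $T$ gives $\E\Lambda\ge cnp^2$.

Now let $s$ be uniform. Given $A$, the expectation of $\iota-\iota'$ is the Kullback--Leibler divergence between the two product posteriors. Pinsker's inequality, applied to each coordinate, bounds it below by $\Lambda/2$.

Finally, one edge affects at most two indices $a$. It changes $X_a,Y_a$ by $O(h)$ and $D_a$ by $O(ph)$. It therefore changes $\iota$ and $\iota'$ by $O(h)$, and the $a$th term of $\Lambda$ by $O(h(|D_a|+ph))$. The variance bounds follow from the Efron--Stein inequality and $n^2ph^2=n$.
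\end{proof}

\noindent{\bf Proof of Theorem \ref{insuff}:}
Let $\mathcal R$ be degree-preserving with worst-case error $\eta$. Take $s$ uniform, and let $\PP_1$ and $\PP_2$ be the joint laws of $(s,A)$ when $A\sim\tilde P_s$ and $A\sim Q_s^d\mathcal R$ respectively. By \eqref{close}, $\TV(\PP_1,\PP_2)\le\eta+o(1)$.

Since $\mathcal R$ preserves degrees, the posterior signs given $A$ under $\PP_2$ are independent with means $\tanh Y_a$. Two sign distributions whose means differ by $y$ have Hellinger affinity at most $(1-y^2/4)^{1/2}\le e^{-y^2/8}$. By the Cauchy--Schwarz inequality,
\[
1-\TV(\PP_1,\PP_2)\le\sum_A\sqrt{\PP_1(A)\PP_2(A)}\,e^{-\Lambda/8}\le(\E_1e^{-\Lambda/4})^{1/2}.
\]
Let $\lambda=\E_1\Lambda$. Lemma \ref{info} gives $\lambda\ge cr_1^2/n$ and $\Var(\Lambda)\le C\lambda$. Cantelli's inequality then yields
\[
\E_1e^{-\Lambda/4}\le1-(1-e^{-\lambda/8})\frac{\lambda}{\lambda+4C}.
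\]
The right side stays below one when $\lambda$ is bounded below, and tends to zero when $\lambda\to\infty$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{testing}:}
The idea is to let the nuisance vector $s$ encode the node at which $H_0$ fails. The code can be read from $A$ but not from $d$. We use Shannon's threshold decoder \cite{Shannon} and the covering argument from the theory of wiretap channels and channel resolvability \cite{Wyner,HV}.

\emph{Step 1: a separating threshold.} Put $\ell=\log(2n)$ and
\[
G(t)=\tilde P_s(\iota>t)-\tilde P_s(\iota'+4\ell>t).
\]
Then $\int G(t)\,dt=\E\iota-\E\iota'-4\ell=:y\sqrt n$. By Lemma \ref{info}, $y\ge cr_1^2/n^{3/2}-o(1)$, so $y\ge y_0$ for a constant $y_0>0$. By Chebyshev's inequality, the region outside
\[
[\,\E\iota'+4\ell-T\sqrt n,\ \E\iota+T\sqrt n\,]
\]
contributes at most $C\sqrt n/T$ to the integral. Fix $T$ with $C/T\le y_0/2$. Then some $t$ satisfies
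\begin{equation}\label{Gt}
G(t)\ge\frac{y-y_0/2}{y+2T}.
\end{equation}
This bound stays away from zero, and tends to one if $r_1/n^{3/4}\to\infty$. Fix this $t$ and put $M=\lceil e^{t-2\ell}\rceil$.

\emph{Step 2: the alternatives.} Let $\tau=\min\{\log n,r_L\}^{1/2}$ and $g=(\tau/r_L)^{1/2}$, so that $\tau\to\infty$ and $g\to0$. For $j\in J$, obtain $P_{s,j}$ from $P_s$ by multiplying the probabilities of all layer-$L$ edges at $j$ by $1+g$. After renormalizing $W_L$, this is an alternative in $\Theta_n$.

Let $\bar P_s$ be the average of $P_{s,j}$ over $j\in J$. The perturbations at two distinct nodes share only one edge, so
\begin{equation}\label{mix}
\chi^2(\bar P_s,P_s)\le Cp_Lg^2+|J|^{-1}e^{Cr_Lg^2}=o(1).
\end{equation}
Draw a code $(s^v,j^v)_{v\in[M]}$ of independent uniform elements of $\{\pm1\}^{n'}\times J$. Let $\Pi_n$ choose $P_{s^v,j^v}$ with $v$ uniform.

\emph{Step 3: the test.} Let $\hat v$ be the first index with $\iota(s^v,A)>t$, or $1$ if there is none, and put $\hat\jmath=j^{\hat v}$. This uses only edges that meet $I$. Define
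\[
T_l=n\,\frac{\text{number of layer-$l$ edges from $\hat\jmath$ to $J$}}{\text{number of layer-$l$ edges inside $J$}},
\]
with $0/0=0$. The test $\phi_n$ rejects when $|T_1-T_L|>\tau^{1/4}r_L^{-1/2}$.

Condition on the edges that meet $I$. Under any null parameter in $\Theta_n$, Chebyshev's inequality gives $T_l=T_*(1+O_P(r_l^{-1/2}))$ uniformly, where $T_*=\Theta(1)$ does not depend on $l$. Thus $\size(\phi_n)\to0$ uniformly over codes. Under $P_{s,j}$, on the event $\hat\jmath=j$, the centre of $T_L$ is larger than that of $T_1$ by $\Theta(g)$. As $g=\tau^{1/2}r_L^{-1/2}$, the test then rejects with probability $1-o(1)$.

The index $\hat v$ does not use the labels $j^1,\dots,j^M$. When computing the probability of $\hat v=v$ averaged over codes, we may therefore replace $P_{s^v,j^v}$ by $\bar P_{s^v}$. By \eqref{mix} and \eqref{close}, we may then replace it by $\tilde P_{s^v}$ at cost $o(1)$. Each wrong codeword exceeds the threshold with probability at most $e^{-t}$, by Markov's inequality, and $(M-1)e^{-t}=o(1)$. Hence
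\begin{equation}\label{powphi}
\E_{\rm code}\,\pow(\phi_n)\ge\tilde P_s(\iota>t)-o(1).
\end{equation}

\emph{Step 4: degree tests.} Let $f_{s,j}=P^d_{s,j}/\bar Q^d$ and $f^-_{s,j}=f_{s,j}1\{f_{s,j}\le Me^{-\ell}\}$. Let $\bar f^-$ be the average of $f^-_{s,j}$ over all $(s,j)$. Put
\[
\Gamma=\frac1M\sum_vP^d_{s^v,j^v}\big(f_{s^v,j^v}>Me^{-\ell}\big)+\int\Big|\frac1M\sum_vf^-_{s^v,j^v}-\bar f^-\Big|\,d\bar Q^d .
\]
For a degree test $\psi$, the integral $\int\psi\bar f^-d\bar Q^d$ is at most the average of $\int\psi\,d\bar P_s$ over $s$. Therefore \eqref{mix} gives, uniformly in $\psi$ and in the code,
\begin{equation}\label{powpsi}
\pow(\psi)\le\size(\psi)+\Gamma+o(1).
\end{equation}

The second term of $\Gamma$ has expectation at most $e^{-\ell/2}$, since the variance of the average at each $d$ is at most $e^{-\ell}\bar f^-(d)$. For the first term, note that $P^d_{s,j}\le n\bar P^d_s$. Thus $f_{s,j}\le e^{\iota'+\ell}$ wherever $\bar P_s^d\le2Q_s^d$. Consequently
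\[
\{f_{s,j}>Me^{-\ell}\}\subset\{\bar P^d_s>2Q_s^d\}\cup\{\iota'+4\ell>t\}.
\]
The right side does not involve $j$, and its first set has $\bar P_s^d$-probability at most $2\TV(\bar P^d_s,Q_s^d)$. By \eqref{close} and \eqref{mix},
\[
\E_{\rm code}\,\Gamma\le\tilde P_s(\iota'+4\ell>t)+o(1).
\]
Together with \eqref{powphi}, this shows that some code satisfies $\pow(\phi_n)-\Gamma\ge G(t)-o(1)$. Now \eqref{powpsi} gives \eqref{gap} with $\gamma_n=G(t)-o(1)$, and \eqref{Gt} gives the claims about $\gamma_n$. The last statement follows from \eqref{gap} and $0\le\pow\le1$. \qed

\subsection{Proof of Theorem \ref{upper}}

We reconstruct the layers independently, so their errors add. Fix one layer and write $r=r_l$ and $p=r/n$. We need a reconstruction with error $O(\sqrt n\,p^2+n^{-1/9})$, and a degree-preserving one with error $O(\sqrt n\,p+n^{-1/9})$. Both bounds are trivial for $r>n^{3/4}$.

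Call an independent-edge graph a $\beta$-model if its odds have the form $y_iy_j$. Given its degrees, such a graph is uniformly distributed. Suppose first that $r\le n^{1/4}$. As in \cite{Janson}, compare the layer with the $\beta$-model whose odds equal the layer's edge probabilities. By \eqref{pinsker}, their distance is $O(np^{3/2})=O(n^{-1/8})$. A uniform graph with the observed degrees therefore proves both bounds. From now on,
\[
n^{1/4}<r\le n^{3/4},\qquad\text{so that}\qquad n^{-1}\le p\le n^{-1/4}.
\]

\noindent{\bf Step 1: a path of models with fixed expected degrees.}
Put $K_1=4K^3$ and $\mathcal Z=[1/K_1,K_1]^n$. The true vector $z=\E d/r$ lies in $[2/K_1,K_1/2]^n$. Write $\partial_k$ for $\partial/\partial z_k$.

For a set $U$ of at most four nodes, write $F\in\HH(U,b)$ if $F$ is holomorphic on the complex $\ell_\infty$-neighbourhood of $\mathcal Z$ of some radius $c$, and satisfies there
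\[
|F|\le Cb,\qquad |\partial_kF|\le Cb/n\quad(k\notin U).
\]
The sets $U$ combine by union, and the bounds $b$ multiply, when functions are multiplied. By Cauchy's estimate, $\partial_iF\in\HH(U,b)$ for every $i$, with a smaller radius. The same estimate shows that, on $\mathcal Z$, the first two derivatives of $F$ in any direction of unit $\ell_\infty$ norm are $O(b)$.

\begin{Lemma}\label{path}
There are edge probabilities $p_e(t,z)=\Theta(p)$, defined for $t\in[0,1]$ and $z\in\mathcal Z$ and smooth in $t$, with the following properties. Here $q_e=1-p_e$ and $v_e=\partial p_e/\partial t$.
\begin{itemize}
\item[(a)] $\sum_{j\ne i}p_{ij}(t,z)=rz_i$. In particular, $v$ has zero row sums.
\item[(b)] At $t=0$ they form a $\beta$-model. At $t=1$ and the true $z$, they are the edge probabilities of the layer.
\item[(c)] Uniformly in $t$, we have $p_e\in\HH(e,p)$, $1/p_e\in\HH(e,1/p)$, $1/q_e\in\HH(e,1)$ and $v_e\in\HH(e,p^2)$.
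\item[(d)] $\partial_i\log p_{ij}=1/z_i+O(p)$.
\end{itemize}
\end{Lemma}

\begin{proof}
For complex $\zeta$ within distance $1/(2K_1)$ of $\mathcal Z$, put $u_{ij}=\zeta_i\zeta_j/\bar\zeta$, where $\bar\zeta$ is the average of the $\zeta_i$. For a small complex number $s$, the equations
\[
\frac1n\sum_{j\ne i}\frac{u_{ij}}{1+su_{ij}}=z_i\qquad(i\in[n])
\]
are equivalent to $\zeta=z+E(s,\zeta)$, where
\[
E_i(s,\zeta)=\frac{u_{ii}}n+\frac sn\sum_{j\ne i}\frac{u_{ij}^2}{1+su_{ij}} .
\]
With $\epsilon=C(|s|+1/n)$, we have $|E_i|\le\epsilon$ and $|\partial E_i/\partial\zeta_k|\le\epsilon(1_{i=k}+1/n)$.

Let $|s|<s_0$ for a small constant $s_0$, and let $z$ be within $1/(4K_1)$ of $\mathcal Z$. Then $\zeta\mapsto z+E(s,\zeta)$ is a contraction of the closed $\ell_\infty$ ball of radius $1/(8K_1)$ about $z$. Its fixed point $\zeta(s,z)$ is holomorphic, is real for real arguments, and satisfies $\|\zeta-z\|_\infty\le\epsilon$. The $m$th power of the matrix $(1_{i=k}+1/n)_{i,k}$ is entrywise at most $2^m$ times that matrix. The Neumann series for the Jacobian therefore gives
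\begin{equation}\label{jac}
|\partial_k\zeta_i-1_{i=k}|\le C\epsilon(1_{i=k}+1/n).
\end{equation}

Define $p_{ij}(t,z)=pu_{ij}/(1+su_{ij})$ with $s=(1-t)p$ and $\zeta=\zeta(s,z)$. Property (a) is immediate. At $t=0$ the odds are $p\zeta_i\zeta_j/\bar\zeta$, which is a $\beta$-model. Write the true edge probabilities as $px_ix_j$, and let $\bar x$ be the average of the $x_i$. The vector $\zeta=\bar xx$ solves the equations at $s=0$ and is within $O(1/n)$ of the true $z$. It is therefore the fixed point, which proves (b).

Property (c) follows from \eqref{jac}, together with Cauchy's estimate in $s$ for $v_e$. For (d), differentiate $\log\zeta_i+\log\zeta_j-\log\bar\zeta-\log(1+su_{ij})$ and use \eqref{jac} with $\epsilon=O(p)$.
\end{proof}

Let $\mu_t$ be the law of the graph with probabilities $p_e(t,z)$ at the true $z$. By Lemma \ref{degcomp} with $b=Cp^2$ and $\lambda=0$,
\begin{equation}\label{start}
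\TV(\mu_1^d,\mu_0^d)\le C(\sqrt n\,p^2+p).
\end{equation}
Thus a uniform graph with the observed degrees has law within this distance of $\mu_0$. It remains to transform $\mu_0$ into $\mu_1$ without knowing $z$.

\medskip
\noindent{\bf Step 2: the Markov chain.}
We suppress $t$ from the notation. Take $B=Cp^2\ge\sup|v_e|$, and define $\Phi_\sigma$ and $\pi_\sigma$ as in Section \ref{prelim}, now as functions of $z$. Put
\[
R_\sigma=\Phi_\sigma/\pi_\sigma\in\HH(\sigma,n^{-2}),\qquad G_{\sigma,i}=\pi_\sigma\,\partial_iR_\sigma\in\HH(\sigma,p^2n^{-2})\quad(i\in\sigma).
\]
For $k\ne i$, let
\[
\gamma_{ik}=\frac1{p_{ik}}\sum_\sigma\pm\,G_{\sigma,i},
\]
where the sum is over the switchings with side $ik$, and the sign is the sign of that side. There are $O(n^2)$ terms, and a given third node occurs in $O(n)$ of them. Hence $\gamma_{ik}\in\HH(\{i,k\},p)$. Each switching through $i$ has one positive and one negative side at $i$, so
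\begin{equation}\label{orth}
\sum_k\gamma_{ik}p_{ik}=0\qquad\text{identically in }z.
\end{equation}

For a graph $A$, put $\hat z=d(A)/r$ and $V_i(A)=\sum_k\gamma_{ik}(\hat z)A_{ik}$. The functions $R_\sigma$, $\gamma_{ik}$ and $p_e$ are taken to be zero at points outside $\mathcal Z$. Let $\kappa=pr^{-1/2}(\log n)^{C_0}$, with a constant $C_0$ fixed in Step 3. During the time interval $[0,1]$, the chain makes two kinds of moves, at rates computed from its current state.
\begin{itemize}
\item[(i)] An available switching $\sigma$ is performed at rate $R_\sigma(\hat z)\ge0$.
\item[(ii)] A pair $e=ij$ is inserted, if absent, at rate $\lambda_e^+$, and deleted, if present, at rate $\lambda_e^-$. With $\hat p_e=p_e(\hat z(A-e))$, these rates are
\[
\lambda_e^+=\kappa\frac{\hat p_e}{1-\hat p_e},\qquad \lambda_e^-=\max\Big\{0,\ \kappa+\frac{V_i(A-e)+V_j(A-e)}r\Big\}.
\]
\end{itemize}
No rate depends on $\theta$. The degree-preserving reconstruction uses only the moves (i).

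We compare generators, in the spirit of Barbour's form of Stein's method \cite{Barbour}. Let $\mathcal L_t$ be the generator and $\mathcal K_{t,1}$ the transition kernel from time $t$ to time $1$. Differentiating $\mu_t\mathcal K_{t,1}$ gives
\begin{equation}\label{duhamel}
\TV(\mu_0\mathcal K_{0,1},\mu_1)\le\int_0^1\E_{\mu_t}|\mathcal E_t|\,dt,\qquad \mathcal E_t=\frac{\mu_t\mathcal L_t-\partial_t\mu_t}{\mu_t}.
\end{equation}
From now on $t$ is fixed, $A\sim\mu_t$, and functions of $z$ written without an argument are evaluated at the true $z$. Subtracting outflow from inflow for each move gives
\begin{equation}\label{err}
\mathcal E_t=\sum_\sigma R_\sigma(\hat z)\pi_\sigma\Psi_\sigma+\sum_eF_e\xi_e-\sum_ev_e\xi_e,\qquad F_e=\lambda_e^+q_e-\lambda_e^-p_e .
\end{equation}
Since $\E\mathcal E_t=0$, it suffices to bound $\mathcal E_t$ in $L^2$ up to an additive constant.

\medskip
\noindent{\bf Step 3: concentration.}
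Write $X\prec b$, or $X=O_\prec(b)$, if $|X|\le b(\log n)^C$ outside an event of probability at most $e^{-c\log^2n}$, uniformly in $t$, $\theta$ and all indices. All variables below are bounded by a fixed power of $n$, so the exceptional events are negligible in $L^2$. Such bounds remain valid after two given entries of $A$ are overwritten, because the resulting law has density at most $Cp^{-2}$ with respect to $\mu_t$.

By Bernstein's inequality, a linear form in at most $N$ of the $\bar A_e$, with $N\ge n$ and coefficients $O(b)$, is $O_\prec(b\sqrt{Np})$. In particular,
\[
\varepsilon_i:=\hat z_i-z_i=\frac1r\sum_j\bar A_{ij}\prec r^{-1/2}.
\]
Thus $\hat z\in\mathcal Z$ outside an exceptional event. For $F\in\HH(U,b)$, the sum $\sum_{k\notin U}\partial_kF\,\varepsilon_k$ is a linear form with coefficients $O(b/(nr))$, and hence is $O_\prec(b/r)$. Taylor's formula gives
\begin{equation}\label{taylor}
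F(\hat z)=F+\sum_{k\in U}\partial_kF\,\varepsilon_k+O_\prec(b/r).
\end{equation}

\begin{Lemma}\label{V}
There are nonrandom numbers $\tilde\gamma_{ik}=\gamma_{ik}+O(p^2)$ such that the remainder $N_i=V_i-\sum_k\tilde\gamma_{ik}\bar A_{ik}$ satisfies, for distinct $i,k,m$,
\[
N_i\prec p,\qquad \Delta_{ik}N_i\prec pr^{-1/2},\qquad \Delta_{km}N_i\prec n^{-1}(p+A_{ik}+A_{im}).
\]
\end{Lemma}

\begin{proof}
Let $b_i=\sum_kp_{ik}\partial_i\gamma_{ik}$. Differentiating \eqref{orth}, then using Lemma \ref{path}(d) and \eqref{orth} again, we get
\[
b_i=-\sum_k\gamma_{ik}p_{ik}\{1/z_i+O(p)\}=O(rp^2).
\]
Put $\tilde\gamma_{ik}=\gamma_{ik}+b_i/r$. By \eqref{orth},
\begin{equation}\label{Ni}
N_i=\sum_k\{\gamma_{ik}(\hat z)-\gamma_{ik}\}A_{ik}-b_i\varepsilon_i .
\end{equation}
Since $d_i\prec r$, the expansion \eqref{taylor} gives
\[
N_i=\varepsilon_i\sum_k\partial_i\gamma_{ik}\,\bar A_{ik}+\sum_k\partial_k\gamma_{ik}\,A_{ik}\varepsilon_k+O_\prec(p).
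\]
The first term is $O_\prec(r^{-1/2}\cdot pr^{1/2})$. In the second term, the part $\bar A_{ik}/r$ of $\varepsilon_k$ contributes $O(pd_i/r)$. Given the edges at $i$, the rest is a linear form in at most $nd_i$ centred edges, with coefficients $O(p/r)$. It is $O_\prec((p/r)\sqrt{nrp})=O_\prec(p)$. This proves the first bound.

Let $\hat z^{+}$ and $\hat z^-$ correspond to $A+ik$ and $A-ik$. They differ by $1/r$ in the coordinates $i$ and $k$. By \eqref{Ni},
\[
\Delta_{ik}N_i=\{\gamma_{ik}(\hat z^+)-\gamma_{ik}\}+\sum_{m\ne k}A_{im}\{\gamma_{im}(\hat z^+)-\gamma_{im}(\hat z^-)\}-\frac{b_i}r .
\]
The first brace is $O_\prec(pr^{-1/2})$. The brace with index $m$ equals $r^{-1}\{\partial_i\gamma_{im}+O_\prec(pr^{-1/2})\}$, because $\partial_k\gamma_{im}=O(p/n)$. Also, $\sum_{m\ne k}A_{im}\partial_i\gamma_{im}=b_i+O_\prec(pr^{1/2})$. This proves the second bound.

Finally, changing the entry $km$ changes $\gamma_{ij}(\hat z)$ by $O_\prec(p/r)$ if $j\in\{k,m\}$, and by $O_\prec(p/(nr))$ otherwise. It does not change $\varepsilon_i$. Since $p/r=1/n$, the third bound follows from \eqref{Ni}.
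\end{proof}

The lemma implies $V_i/r\prec pr^{-1/2}$. We fix $C_0$ so large that the truncation at zero in $\lambda_e^-$ is inactive outside an exceptional event.

\medskip
\noindent{\bf Step 4: the switchings.}
By \eqref{taylor},
\[
R_\sigma(\hat z)\pi_\sigma=\Phi_\sigma+\sum_{i\in\sigma}G_{\sigma,i}\varepsilon_i+F_\sigma,\qquad F_\sigma\prec \frac{p^2}{rn^2},
\]
and $F_\sigma$ is a function of $d$. Apply Lemma \ref{cancel} on the event that $\hat z\in\mathcal Z$ and all these bounds hold. This event is determined by $d$, and we obtain $\|\sum_\sigma F_\sigma\Psi_\sigma\|\le\sqrt p(\log n)^C$. Lemma \ref{rep} gives
\[
\Big\|\sum_\sigma\Phi_\sigma\Psi_\sigma-\sum_ev_e\xi_e\Big\|\le C(\sqrt n\,p^2+p).
\]

It remains to study $\sum_i\varepsilon_iH_i$, where $H_i=\sum_{\sigma\ni i}G_{\sigma,i}\Psi_\sigma=\sum_Sh_{i,S}\bar A_S$. The counting in Section \ref{prelim} gives $|h_{i,S}|\le Cp^2w(S)$. If $S$ does not cover $i$, one more node of $\sigma$ is prescribed, and the bound improves by a factor $1/n$. Moreover, $h_{i,\{ik\}}=\gamma_{ik}/q_{ik}$. We divide the terms of
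\[
\sum_i\varepsilon_iH_i=\frac1r\sum_S\sum_{i}\sum_{j\ne i}h_{i,S}\bar A_{ij}\bar A_S
\]
into three groups.

\emph{Terms with $S=\{ik\}$ and $k\ne j$.} Up to a change of $O(p^2)$ in each $\gamma_{ik}$, their sum is
\[
\Xi=\frac1r\sum_{i,j,k\ \rm distinct}\gamma_{ik}\bar A_{ij}\bar A_{ik}.
\]
By orthogonality, coefficients $O(b)$ in place of the $\gamma_{ik}$ give a sum of norm $O(bn^{3/2}p/r)=O(b\sqrt n)$. Hence this group is within $C\sqrt n\,p^2$ of $\Xi$ in $L^2$, and
\begin{equation}\label{Xi}
\|\Xi\|\le C\sqrt n\,p .
\end{equation}

\emph{The other terms with $ij\notin S$.} Each monomial $\bar A_{S\cup\{ij\}}$ arises from a bounded number of triples $(i,j,S)$. The squared norm is therefore at most $Cr^{-1}\sum_Sp^{|S|}\sum_ih_{i,S}^2$. When $|S|=1$, only the nodes $i$ not covered by $S$ occur. By \eqref{shapes}, the squared norm is at most
\[
\frac{Cp^4}r\Big(\frac1n\cdot\frac{n^2}p+n+p^{-2}\Big)\le Cp^2 .
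\]

\emph{Terms with $ij\in S$.} Here
\[
\bar A_{ij}\bar A_S=(1-2p_{ij})\bar A_S+p_{ij}q_{ij}\bar A_{S'},\qquad S'=S\setminus\{ij\}.
\]
By \eqref{shapes}, the first parts have total norm at most $Cr^{-1}p^2n/\sqrt p=C\sqrt p$. The second parts with $S'=\emptyset$ are constant. Fix $S'\ne\emptyset$. There are $O(n^{\nu-\nu(S')})$ possible sets $S$ with $\nu(S)=\nu$, and each has $w(S)\le n^{2-\nu}p^{-2}$. The coefficient of $\bar A_{S'}$ is thus
\[
O(r^{-1}p^3\,n^{2-\nu(S')}p^{-2})=O(n^{1-\nu(S')}).
\]
These parts have squared norm at most $C\sum_{\nu=2}^4n^{\nu}n^{2-2\nu}p\le Cp$.

Put $\varrho=\sqrt n\,p^2+\sqrt p(\log n)^C$. We have shown that, for a nonrandom number $a$,
\begin{equation}\label{switchpart}
\Big\|\sum_\sigma R_\sigma(\hat z)\pi_\sigma\Psi_\sigma-\sum_ev_e\xi_e-\Xi-a\Big\|\le C\varrho .
\end{equation}

\noindent{\bf Step 5: the single-edge moves.}
For $e=ij$, write $F_e=F_e^0+F_e^1$, where
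\[
F^0_e=-\frac{p_e}r\sum_{k\ne i,j}(\tilde\gamma_{ik}\bar A_{ik}+\tilde\gamma_{jk}\bar A_{jk}).
\]
Neither part depends on $A_e$. Since $p_e\xi_e=\bar A_e/q_e$ and $\tilde\gamma_{ik}/q_{ij}=\gamma_{ik}+O(p^2)$, the calculation preceding \eqref{Xi} gives
\begin{equation}\label{F0}
\Big\|\sum_eF_e^0\xi_e+\Xi\Big\|\le C\sqrt n\,p^2 .
\end{equation}

Outside an exceptional event,
\[
F_e^1=\kappa\,\frac{\hat p_e-p_e}{1-\hat p_e}-\frac{p_e}r\big\{N_i(A-e)+N_j(A-e)-(\tilde\gamma_{ij}+\tilde\gamma_{ji})p_e\big\}.
\]
The fraction multiplying $\kappa$ is the value at $\hat z(A-e)$ of a function in $\HH(e,p)$ that vanishes at the true $z$. It is therefore $O_\prec(pr^{-1/2})$. Changing another entry $f$ changes it by $O_\prec(p/r)$ if $f$ meets $e$, and by $O_\prec(p/(nr))$ otherwise. Combining this with $\kappa\prec pr^{-1/2}$ and Lemma \ref{V}, we obtain
\[
F_e^1\prec\frac pn,\qquad
\Delta_fF_e^1\prec\begin{cases}p/(n\sqrt r),& f\text{ meets }e,\\ n^{-2}(p+\chi_{ef}),& f\text{ is disjoint from }e.\end{cases}
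\]
Here $\chi_{ef}$ counts the edges between the endpoints of $e$ and those of $f$, so that $\E\chi_{ef}^2=O(p)$. Now \eqref{div} yields
\begin{equation}\label{F1}
\Big\|\sum_eF_e^1\xi_e\Big\|^2\le(\log n)^C\Big(\frac{n^2}p\cdot\frac{p^2}{n^2}+n^3\frac{p^2}{n^2r}+n^4\frac p{n^4}\Big)=3p(\log n)^C .
\end{equation}

\noindent{\bf Step 6: conclusion.}
Insert \eqref{switchpart}, \eqref{F0} and \eqref{F1} into \eqref{err}. The two copies of $\Xi$ cancel. As $\mathcal E_t$ has mean zero, it follows that $\|\mathcal E_t\|\le C\varrho$. If only the moves (i) are used, \eqref{switchpart} and \eqref{Xi} give $\|\mathcal E_t\|\le C(\sqrt n\,p+\varrho)$ instead.

Since $p\le n^{-1/4}$, we have $\varrho\le\sqrt n\,p^2+Cn^{-1/9}$. Both bounds of the theorem now follow from \eqref{start} and \eqref{duhamel}. \qed

\end{document}
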